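# Does Action Chunking Escape the Horizon Barrier? A Direct Product Theorem for Lipschitz Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot policy that depends smoothly on its observations can be forced to output invalid actions. When actions are generated one at a time, these hallucinations compound. A chunked policy sees $T$ subtasks together, so it might concentrate its errors on a few episodes. We show that its ability to do so depends on how smoothness is measured.

Our main result is a direct product theorem. Let the $T$ contexts be independent and either log-concave or uniform on a torus, in any dimension, with arbitrary safe sets of actions in $\mathbb R^d$. A head that is $L$-Lipschitz in the context, for the Euclidean norm of the whole chunk, yields a valid plan with probability at most $\exp(-c\sum_tH_t(16\sqrt d\,L))$. Here $H_t$ is the optimal one-step hallucination rate and $c$ is universal.

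Exponential decay can fail if each action need only be $L$-Lipschitz separately. For a repeated task on a torus with a topological defect of codimension $\kappa$, and large $L$, optimal success decays as $\exp(-\Theta(\sqrt{T/T_*}))$. The scale $T_*$ is $L^2$, $L^2\log L$ or $L^\kappa$ for $\kappa=1$, $\kappa=2$ or $\kappa\ge3$. For equidistant modes available on Lipschitz regions of the torus, we express the exact rate through a Fisher information.

## 1 Introduction

Vision-Language-Action models (VLAs) commonly emit many actions in one forward pass. Soh and Lim [1] argue that these models hallucinate for structural reasons. Their *topological barrier* says that a continuous head passes through forbidden actions when it moves between safe modes. Their *horizon barrier* says that per-step success probabilities multiply along a rollout. They discuss chunking qualitatively, as an exchange of many easy decisions for a few hard ones.

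This leaves open how hard one long decision is. The product formula comes from conditioning on the past, and it does not apply when every action may depend on every subtask. Such a head still makes as many errors on average as the best stepwise policy. However, it could place those errors in the same episodes and leave the other episodes clean.

This paper determines how far that strategy can go for independent subtasks. We vary the scene and measure smoothness in the observed context. We impose no requirement to cover modes or imitate demonstrations, so the barriers do not depend on the training data or the latent prior.

**Contributions.**

- A **direct product theorem** for Euclidean-Lipschitz chunks under independent log-concave or uniform toroidal contexts (Theorem 4). The safe sets are arbitrary, and the constants do not depend on the horizon or the context dimension.
- A **square-root horizon law** for per-action smoothness on a torus, with matching bounds for defects of every codimension at large $L$ (Theorem 7). For equidistant modes on Lipschitz regions, we find the exact constant (Theorem 9).
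- Bounds, in the same settings, on the **discrete tokens or verified proposals** needed for reliable planning (Corollary 10).

**Related Work.** Lower bounds for Lipschitz generators [1–4] fix the context and require several modes to be covered. Obstructions to choosing actions continuously in the state are classical [5, 6]. Recent theories of chunking concern the stability and expressivity of imitation [7, 8]. We know of no earlier direct product theorem for Lipschitz maps and general tasks.

The closest analogy is parallel repetition of games [9]. Raz's counterexample to its strong form [10] led to "spherical cubes" [11, 12] and to rounding through Hellinger distance [13]. Our two constructions adapt those ideas, and the order $\sqrt T$ in codimension one is the spherical-cube phenomenon. A factor $\sqrt2$ like that in Theorem 9 also appears for convex lattice tiles [14].

The proof of Theorem 4 combines Cordero-Erausquin's transport estimate [15] with a dimension-free Lipschitz truncation lemma proved here. Related truncation results appear in [16]. Elsewhere we use Brooks's exponential test functions [17], Blichfeldt's packing inequality [18], skeleton arguments from the theory of Sobolev maps [19], and Poisson races [20].

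## 2 Preliminaries

The context space $X$ is $\mathbb R^n$ or the flat torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, which models angles. We write $|x-x'|$ for distance in either space. Products carry the Euclidean product metric.

**Definition 1 (Subtask).** Subtask $t$ consists of a context law $\mu_t$ on $X$ and a Borel set $E_t\subseteq X\times\mathbb R^d$. An action $a$ is *safe* at $x$ if $(x,a)\in E_t$, and is a *hallucination* otherwise. The optimal one-step hallucination rate is
$$H_t(L)=\inf\big\{\mu_t\{x:(x,a(x))\notin E_t\}\ :\ a:X\to\mathbb R^d\text{ is }L\text{-Lipschitz}\big\}.$$

**Definition 2 (Chunk head).** A chunk head is a measurable map $\pi=(\pi_1,\dots,\pi_T)$ from contexts $\mathbf x\in X^T$ and a latent $z$ to $(\mathbb R^d)^T$. The latent is independent of $\mathbf x$ and has any law. The head is

- *jointly $L$-smooth* if every $\pi(\cdot,z)$ is $L$-Lipschitz into $\mathbb R^{dT}$;
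- *per-action $L$-smooth* if every $\pi_t(\cdot,z)$ is $L$-Lipschitz into $\mathbb R^d$.

Its plan is *valid* if $(x_t,\pi_t(\mathbf x,z))\in E_t$ for all $t$. Let $S_T^{\rm joint}(L)$ and $S_T^{\rm act}(L)$ be the suprema of the probability of a valid plan over the two classes.

**Assumption 3 (Contexts).** The $x_t\sim\mu_t$ are independent. Either every $\mu_t$ has a log-concave density on $\mathbb R^n$, or every $\mu_t$ is uniform on $\mathbb T^n$.

This includes Gaussian contexts and uniform contexts on convex workspaces. Solving the subtasks separately gives
$$\prod_t(1-H_t(L))\le S_T^{\rm joint}(L)\le S_T^{\rm act}(L).\tag{1}$$
If $\pi_t$ may read only $x_1,\dots,x_t$, the conditioning argument of [1] shows that the product is optimal. We ask what is gained by looking ahead.

## 3 The Horizon Barrier for Jointly Smooth Chunks

**Theorem 4 (Direct product theorem).** *Under Assumption 3, for every jointly $L$-smooth head and every integer $m\ge0$,*
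$$\Pr[\text{at most }m\text{ actions are hallucinations}]\le\exp\Big(-2^{-14}\Big[\sum_{t=1}^TH_t(16\sqrt d\,L)-2m\Big]\Big).$$

Take $m=0$ and compare with (1). When the rates $H_t(L)$ are at most $1/2$, separate solutions attain the optimal exponent, up to a universal factor and a rescaling of $L$ by $16\sqrt d$. Here $d$ is the dimension of a single action. Taking $m>0$ shows that even nearly valid plans are exponentially rare.

The proof (Appendix A) transports the context law onto the set where the head succeeds. The Jacobian of the transport map is positive definite, and its deviation from the identity is controlled by the logarithm of the success probability. Joint smoothness lets us divide this budget among the $T$ subtasks. Each subtask then inherits a nearly Lipschitz one-step policy, which we repair on a small set.

**Implications for VLAs.** In this setting, a fixed bound on the spectral norm of the head's context Jacobian is enough to make errors compound within a chunk. Attention across subtasks and shared latent noise do not prevent it. Further constraints linking consecutive actions can only lower the success probability.

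## 4 A Square-Root Law for Per-Action Smoothness

In this section the contexts are independent and uniform on $\mathbb T^n$, and all subtasks have the same safe set $E$ and one-step rate $H$.

### 4.1 Defects of Any Codimension

Let $K_j$ be the union of the $j$-dimensional coordinate subtori through the origin. Thus $K_0$ is a point and $K_n=\mathbb T^n$.

**Definition 5 (Defect).** A bounded set $E$ has a *defect of codimension* $\kappa\in\{1,\dots,n\}$ if there are constants $\rho,C_0>0$, open balls $Y,Y'\subseteq\mathbb T^n$, and a nonempty closed set $\Sigma\subseteq\mathbb T^n$ with the following properties.

- **(a) It is unavoidable.** For each $y\in Y$ and each continuous $a:\mathbb T^n\to\mathbb R^d$, some $x\in y+K_\kappa$ has $\operatorname{dist}((x,a(x)),E)\ge\rho$.
- **(b) It is thin and movable.** We have $\operatorname{Vol}\{\operatorname{dist}(\cdot,\Sigma)\le s\}\le C_0s^\kappa$ for all $s>0$. For each $y\in Y'$ and $\epsilon\in(0,1)$, some $(C_0/\epsilon)$-Lipschitz policy $a^y$ is safe wherever $\operatorname{dist}(x-y,\Sigma)\ge\epsilon$.

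**Proposition 6 (Examples).**

1. *Let $E$ be a nonempty compact smooth submanifold, possibly with boundary, whose projection to $\mathbb T^n$ is a smooth fibre bundle. If no continuous policy is everywhere safe, then $E$ has a defect. Its codimension is the least $j$ for which no continuous policy is safe on all of $K_j$.*
2. *In the dodging task, $x\in[-\frac12,\frac12]^n$ is an obstacle's offset. An action $a\in\mathbb R^n$ is safe if $|a|=1$ and, whenever $\frac18<|x|<\frac14$, also $\langle a,x\rangle\le0$. This task has a defect of codimension $n$.*

For $n\ge2$, every safe action set in the dodging task is connected. Hallucination therefore does not require multiple modes once the context varies.

**Theorem 7 (Horizon law).** *Suppose $E$ has a defect of codimension $\kappa$, and put*
$$T_*=\begin{cases}L^2,&\kappa=1,\\L^2\log L,&\kappa=2,\\L^\kappa,&\kappa\ge3.\end{cases}$$
*There are task-dependent constants $c,C,L_0>0$ such that, for all $L\ge L_0$ and $T\ge1$,*
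$$cL^{-\kappa}\le H(L)\le CL^{-\kappa},\qquad e^{-CT/L^\kappa}\le S_T^{\rm joint}(L)\le e^{-cT/L^\kappa},$$
$$e^{-C\sqrt{T/T_*}}\le S_T^{\rm act}(L)\le4e^{-c\sqrt{T/T_*}}.$$

The proofs are in Appendix B. Joint smoothness pays for the *volume* of a defect of thickness $1/L$, whereas per-action smoothness pays for its *capacity*. The logarithm comes from capacity in the plane.

### 4.2 The Exact Rate for Separated Modes

**Assumption 8 (Context-dependent modes).** We have $E=\bigcup_{i=1}^M\Omega_i\times U_i$. The $\Omega_i$ are closed Lipschitz domains whose interiors cover $\mathbb T^n$. The $U_i$ are closed, and there are points $u_i\in U_i$ with $|u_i-u_j|=\operatorname{dist}(U_i,U_j)=2W>0$ for $i\ne j$.

The distance condition holds for any two disjoint compact modes. A *safe gate* chooses mode $i$ with probability $f_i(x)^2$, where $f_i\in H^1(\mathbb T^n)$ is nonnegative, $f_i=0$ almost everywhere off $\Omega_i$, and $\sum_if_i^2=1$. The least Fisher information of a safe gate is
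$$J=\inf_f\ 4\sum_i\int|\nabla f_i|^2.$$

**Theorem 9 (Exact rate).** *Under Assumption 8, for every $L>0$,*
$$\lim_{T\to\infty}\frac{-\log S_T^{\rm act}(L)}{\sqrt T}=\frac WL\sqrt{2J}.$$

The proof is in Appendix C. For left/right dodging ($n=1$), we have $W=1$, and both modes are safe on two arcs of lengths $1/4$ and $1/2$. Switching modes across an arc of length $w$ costs Fisher information $\pi^2/w$, so $J=6\pi^2$. For $L\ge32$, the best stepwise success probability is $(1-4/L)^T$. The best per-action smooth chunk achieves $\exp(-(2\sqrt3\,\pi+o(1))\sqrt T/L)$.

**Implications for VLAs.** For a left/right obstruction, per-action smooth lookahead extends the horizon with constant success probability from order $L$ to order $L^2$. The gain is logarithmic in codimension two and bounded in higher codimension. The constructions switch many actions at the same contexts, so their errors coincide. Joint smoothness limits exactly this behavior.

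## 5 Discrete Tokens and Verification

An *$N$-head hybrid* consists of $N$ smooth chunk heads and an arbitrary measurable selector depending on $(\mathbf x,z)$. It models a planner that sends a token of $\log_2N$ bits to the action head. It also models $N$ rounds of accept/reject verification, provided each proposal is smooth in $\mathbf x$ once the random seed and earlier verdicts are fixed.

**Corollary 10 (Discrete budget).** *Let $N_T$ be the least number of heads in a hybrid with success probability at least $1/2$.*

1. *For jointly $L$-smooth heads under Assumption 3,*
$$\log N_T\ge2^{-14}\sum_tH_t(16\sqrt d\,L)-\log2.$$
2. *For per-action $L$-smooth heads in the setting of Theorem 7,*
$$c\sqrt{T/T_*}-\log8\le\log N_T\le C\sqrt{T/T_*}+\log2.$$
3. *For per-action $L$-smooth heads in the setting of Theorem 9,*
$$\log N_T=(W\sqrt{2J}/L+o(1))\sqrt T.$$

The proof is in Appendix D.

**Implications for VLAs.** For a repeated task with a defect and fixed large $L$, jointly smooth heads need a number of token bits that grows linearly in $T$, even with a perfect selector. Per-action smooth heads need only order $\sqrt T$ bits.

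## 6 Conclusions, Discussion, and Future Work

Under Assumption 3, the horizon barrier survives full lookahead for Euclidean-Lipschitz heads, whatever the safe sets. For the toroidal tasks of Section 4, per-action smoothness replaces it with a square-root law whose scale is set by the defect.

**Limitations and future work.** Our contexts are independent, visible in advance, and unaffected by earlier actions. The constructions establish existence and say nothing about efficient learning. We have not optimized the constants in Theorem 4, and we do not know whether its factor $\sqrt d$ is needed. Dependent contexts and curved context spaces are natural next cases.

---

# Supplementary Material

We use three published facts.

**(F1) Extension** [21]. An $L$-Lipschitz map into $\mathbb R^d$, defined on a subset of a Euclidean space or flat torus, has an $L$-Lipschitz extension to the whole space.

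**(F2) Smooth transport** [22, 23]. Take two probability measures with smooth positive densities on $\mathbb T^N$, or on $\mathbb R^N$ with finite second moments. The Brenier map $\Phi$ from the first to the second is a $C^1$ diffeomorphism, and $D\Phi$ is symmetric positive definite. On the torus, $\Phi-\mathrm{Id}$ is a periodic vector field.

**(F3) Interpolation** [24, §9.4]. Let $\mu$ be log-concave on $\mathbb R^n$, and let $\nu_0,\nu_1\le\mu$ have compact support and equal mass. Under an optimal coupling for the cost $|x-x'|^p$, $p>1$, the law of $(1-s)x+sx'$ is at most $\mu$ for all $s\in[0,1]$. This follows from geodesic convexity of $\nu\mapsto\int(d\nu/d\mu)^q\,d\mu$ by letting $q\to\infty$.

## A Direct Product Theorem: Proofs

### A.1 Dimension-Free Lipschitz Truncation

**Lemma 11.** *Let $\mu$ be uniform on $\mathbb T^n$, or a positive log-concave density restricted to a closed ball. Let $v$ be a Lipschitz map from that space to $\mathbb R^q$, let $\lambda>0$, and let $\xi$ be uniform on $\{\pm1\}^q$. Then $v$ is $4\lambda$-Lipschitz on a Borel set $G$ with*
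$$\mu(G^c)\le\frac{24}\lambda\,\mathbb E_\xi\int(|Dv^\top\xi|-\lambda)_+\,d\mu.$$

*Proof.* **Step 1: Transport without congestion.** We claim that any $\nu_0,\nu_1\le\mu$ of equal mass can be joined by a measure on shortest segments $(x_s)_{s\in[0,1]}$ that is optimal for the cost $|x_0-x_1|$ and under which each $x_s$ has law at most $\mu$.

For the cost $|x_0-x_1|^p$ with $p>1$, on a ball, this is (F3). On the torus, lift an optimal family of shortest segments periodically to $\mathbb R^n$. The lift is cyclically monotone, because Euclidean distances dominate torus distances and agree with them on the lifted segments. Its restriction to segments starting in a large ball is therefore optimal. Applying (F3) to this restriction gives the density bound on a fundamental domain.

Now let $p\downarrow1$ and take a weak subsequential limit. Optimality and the density bounds persist by compactness.

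**Step 2: Scalar functions.** Let $w$ be real-valued and Lipschitz. By Arzelà–Ascoli, some $h$ minimizes $\|w-h\|_{L^1(\mu)}$ among $2\lambda$-Lipschitz functions. We show that
$$\mu\{w\ne h\}\le\frac2\lambda\int(|\nabla w|-\lambda)_+\,d\mu.\tag{2}$$

Assume the minimum is positive, since otherwise (2) is trivial. Hahn–Banach separation gives $\sigma$ with $|\sigma|\le1$ such that
$$\int\sigma(w-h')\,d\mu\ge\|w-h\|_{L^1(\mu)}$$
for every $2\lambda$-Lipschitz $h'$. Consequently $\sigma(w-h)=|w-h|$ almost everywhere, and $h$ maximizes $\int\sigma h'\,d\mu$. Adding constants to $h'$ shows that $\int\sigma\,d\mu=0$.

The measures $\nu_0=\sigma_-\mu$ and $\nu_1=\sigma_+\mu$ are mutually singular and have a common mass $M$, with $\mu\{w\ne h\}\le2M$. Join them as in Step 1. Kantorovich duality gives
$$h(x_1)-h(x_0)=2\lambda|x_1-x_0|>0$$
on almost every segment. Also $w(x_0)\le h(x_0)$ and $w(x_1)\ge h(x_1)$.

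Each $x_s$ has an absolutely continuous law, so the chain rule for $w$ holds at almost every time on almost every segment. Hence $\int_0^1|\nabla w(x_s)|\,ds\ge2\lambda$. Integrating over segments and using the density bound gives $\lambda M\le\int(|\nabla w|-\lambda)_+\,d\mu$. This proves (2).

**Step 3: Vector-valued maps.** Apply Step 2 to each $w=\langle\xi,v\rangle$, and call the resulting coincidence set $G_\xi$. Put
$$G=\{x:\Pr_\xi[x\notin G_\xi]\le1/12\}.$$
Markov's inequality and (2) give the stated measure bound.

Let $x,x'\in G$ and $b=v(x)-v(x')$. Since $\mathbb E\langle\xi,b\rangle^4\le3|b|^4$, Paley–Zygmund gives $\Pr[|\langle\xi,b\rangle|\ge|b|/2]\ge3/16>1/6$. Some such $\xi$ therefore has $x,x'\in G_\xi$, and then $|b|/2\le2\lambda|x-x'|$. ∎

### A.2 Proof of Theorem 4

Fix the latent, and rescale actions so that $L=1$. Let $\mu=\bigotimes_t\mu_t$, and let $A$ be the set of contexts with at most $m$ hallucinations. We may assume $\mu(A)>0$.

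In the Euclidean case, convolving $\mu_t$ with a small Gaussian preserves log-concavity and changes $\mu_t$ arbitrarily little in total variation. Both $\mu(A)$ and $H_t$ are continuous in that distance. We may thus assume $d\mu_t=e^{-V_t}dx$ with $V_t$ smooth and convex. On the torus set $V_t=0$. Write $V(\mathbf x)=\sum_tV_t(x_t)$.

Let $\nu=f\mu$ be a probability measure with $f$ smooth, positive and bounded, and put $k=\mathrm{KL}(\nu\|\mu)$. We will prove
$$\sum_tH_t(16\sqrt d)\le2^{14}k+2\,\mathbb E_\nu[\text{number of hallucinations}].\tag{3}$$
This suffices. Choose such densities $f$, uniformly bounded and converging almost everywhere to $\mathbf 1_A/\mu(A)$. Then $k\to-\log\mu(A)$, and the expectation in (3) has limit at most $m$.

**Step 1: Entropy controls the Jacobian.** Let $\Phi$ transport $\mu$ to $\nu$ as in (F2). Change of variables gives
$$\log f(\Phi)=V(\Phi)-V-\log\det D\Phi.\tag{4}$$
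Put $\psi(s)=s-1-\log s\ge0$. Convexity of $V$ implies
$$\operatorname{tr}\psi(D\Phi)\le\log f(\Phi)+\operatorname{div}(\Phi-\mathrm{Id})-\langle\nabla V,\Phi-\mathrm{Id}\rangle.$$

On the torus the last two terms integrate to zero. On $\mathbb R^{nT}$, integrate against cutoffs $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. Those terms contribute $-\int\langle\nabla\chi,\Phi-\mathrm{Id}\rangle\,d\mu$, which tends to zero because $\mu$ and $\nu$ have first moments. Therefore $\int\operatorname{tr}\psi(D\Phi)\,d\mu\le k$.

We have $(s-1)^2\le4\psi(s)$ for $0<s\le2$, and $s-1\le4\psi(s)$ for $s>2$. Splitting the spectrum of $D\Phi$ at $2$ gives
$$D\Phi=I+B+R,\qquad R\succeq0,\qquad\int(\|B\|_F^2+\operatorname{tr}R)\,d\mu\le4k.\tag{5}$$

**Step 2: Divide the budget among subtasks.** The matrix $P=D\pi(\Phi)$ exists almost everywhere. Joint smoothness gives $\|P\|_{\rm op}\le1$. Let the subscript $tt$ denote the $t$-th diagonal block, and set
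$$e_t=\|B_{tt}\|_F^2+\|(PB)_{tt}\|_F^2+\|R_{tt}\|_F+\|(PR)_{tt}\|_F.$$

The squared terms sum over $t$ to at most $2\|B\|_F^2$. For a suitable block-diagonal $Q$ whose blocks have unit Frobenius norm,
$$\sum_t\|(PR)_{tt}\|_F=\operatorname{tr}(Q^\top PR)\le\operatorname{tr}R,$$
because $\|Q^\top P\|_{\rm op}\le1$ and $R\succeq0$. The same holds with $I$ in place of $P$. By (5),
$$\sum_t\int e_t\,d\mu\le8k.\tag{6}$$

**Step 3: Divide the entropy among subtasks.** Freeze every context except $x_t=x$, and define
$$\varphi(x)=\Phi_t(\mathbf x),\qquad g(x)=\pi_t(\Phi(\mathbf x)).$$
Since $D\varphi=(D\Phi)_{tt}$ is positive definite, $\varphi$ is injective. On the torus this follows by considering its lift. The logarithm of the density of $\varphi_\#\mu_t$ relative to $\mu_t$, evaluated at $\varphi(x)$, is
$$\ell_t=V_t(\Phi_t)-V_t(x_t)-\log\det(D\Phi)_{tt}.$$

Fischer's inequality, $\det D\Phi\le\prod_t\det(D\Phi)_{tt}$, together with (4) gives $\sum_t\ell_t\le\log f(\Phi)$. Each $\ell_t$ has integrable negative part, since $u\log u\ge-1/e$. Averaging over the frozen contexts, we obtain
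$$\sum_t\mathbb E\,\mathrm{KL}(\varphi_\#\mu_t\|\mu_t)\le k.\tag{7}$$

**Step 4: Extract a one-step policy.** On almost every slice, the derivatives satisfy, almost everywhere,
$$D\varphi-I=B_{tt}+R_{tt},\qquad Dg=P_{tt}+(PB)_{tt}+(PR)_{tt}.$$
Consider the locally Lipschitz map $v=(\varphi-\mathrm{Id},\ g/(16\sqrt d))$. For every sign vector $\xi$, the term $P_{tt}$ contributes at most $1/16$ to $|Dv^\top\xi|$. Apply $(u-1/16)_+\le4u^2$ to the contribution of $B$, and Cauchy–Schwarz to that of $R$. This gives
$$\mathbb E_\xi(|Dv^\top\xi|-1/8)_+\le4e_t.$$

Use Lemma 11 with $\lambda=1/8$, on a sufficiently large ball in the Euclidean case. For any $\eta>0$, it gives a set $G$ on which $v$ is $\frac12$-Lipschitz, with
$$\mu_t(G^c)\le768\int e_t\,d\mu_t+\eta.$$
For $x,x'\in G$,
$$|\varphi(x)-\varphi(x')|\ge\tfrac12|x-x'|,\qquad|g(x)-g(x')|\le8\sqrt d\,|x-x'|.$$
By (F1), there is a $16\sqrt d$-Lipschitz policy $a$ on $X$ with $a\circ\varphi=g$ on $G$.

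**Step 5: Bound its hallucination rate.** Let $U$ be the set where $a$ is unsafe, and put $\tilde\mu=\varphi_\#\mu_t$. Then
$$\tilde\mu(U)\le\mu_t(G^c)+\mu_t\{(\varphi,g)\notin E_t\}.$$
The variational formula for entropy, tested on $-\mathbf 1_U$, gives
$$\mathrm{KL}(\tilde\mu\|\mu_t)\ge-\tilde\mu(U)+(1-e^{-1})\mu_t(U).$$
Since $H_t(16\sqrt d)\le\mu_t(U)$ and $\eta$ is arbitrary,
$$H_t(16\sqrt d)\le1536\int e_t\,d\mu_t+2\mu_t\{(\varphi,g)\notin E_t\}+2\,\mathrm{KL}(\tilde\mu\|\mu_t).$$

Average over the frozen contexts and sum over $t$. Since $\Phi_\#\mu=\nu$, the middle terms give the last term of (3). By (6) and (7), the others total at most $12290k\le2^{14}k$. ∎

## B Horizon Law: Proofs

### B.1 Proof of Proposition 6

**Bundles.** Parallel transport along straight segments, for a connection on the bundle, gives a smooth map $\Gamma:E\times\mathbb R^n\to E$ such that $\Gamma(\cdot,w)$ shifts the context by $w$. Take the nearest-point retraction onto $E$, and then use $\Gamma$ to restore the original context. This defines a context-preserving Lipschitz retraction $\mathcal R$ from a $\rho$-neighborhood of $E$ onto $E$.

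Let $\kappa$ be as in the statement. If (a) failed for some $y$ and $a$, then
$$x\mapsto\Gamma\big(\mathcal R(x+y,a(x+y)),-y\big)$$
would give a continuous safe policy on $K_\kappa$, a contradiction.

For (b), a continuous section over $K_{\kappa-1}$ can be transported to $K'=(\frac12,\dots,\frac12)+K_{\kappa-1}$. Approximating it and applying $\mathcal R$ gives a Lipschitz section $\sigma:K'\to E$. Take $\Sigma=K_{n-\kappa}$, which satisfies the volume bound.

For $x\in[-\frac12,\frac12]^n$, let $m(x)$ be the larger of $\epsilon/(2\sqrt n)$ and the $\kappa$-th smallest $|x_i|$. Define
$$w_i(x)=\operatorname{clip}_{[-1/2,1/2]}\big(x_i/(2m(x))\big)-x_i.$$
The map $w$ is periodic and $O(1/\epsilon)$-Lipschitz. If $\operatorname{dist}(x,\Sigma)\ge\epsilon$, then $m(x)$ is the $\kappa$-th smallest $|x_i|$, so $x+w(x)\in K'$. At such a context $x+y$, output the action in $\Gamma(\sigma(x+w(x)),y-w(x))$. Extending by (F1) gives $a^y$.

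**Dodging.** Suppose a continuous policy stays within a sufficiently small $\rho$ of $E$. Then it never vanishes, and on $|x|=3/16$ it is never a positive multiple of $x$. The map $x\mapsto\frac3{16}a(x)/|a(x)|$ then has no fixed point on the ball of radius $3/16$. This contradicts Brouwer's theorem and proves (a).

For (b), take $w(x)=(\sin2\pi x_i)_i$ and $\Sigma=\{0,\frac12\}^n$. We have $|w(x)|\ge4\operatorname{dist}(x,\Sigma)$, and $\langle w(x),x\rangle\ge1/16$ when $\frac18\le|x|\le\frac14$. For all small $y$, the policy $a^y(x)=-w(x-y)/\max\{|w(x-y)|,4\epsilon\}$ satisfies (b). ∎

### B.2 Proof of Theorem 7

For small $r$, let $\operatorname{cap}(r)$ be $1$, $1/\log(1/r)$ or $r^{\kappa-2}$ according as $\kappa=1$, $\kappa=2$ or $\kappa\ge3$. If $r\asymp1/L$, then $r^2\operatorname{cap}(r)\asymp1/T_*$. Constants below depend only on the task.

**Step 1: One-step and joint rates.** Property (b) with $\epsilon=C_0/L$ gives $H(L)\le CL^{-\kappa}$.

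For an $L$-Lipschitz policy $a$, put $r=\rho/(4L)$ and
$$D_a=\{x:\operatorname{dist}((x,a(x)),E)\ge\rho/2\}.$$
The graph map of $a$ is $2L$-Lipschitz. By (a), through every $y\in Y$ there is a coordinate $\kappa$-torus on which $D_a$ contains a ball of radius $r$. Summing over coordinate directions and applying Fubini gives $\operatorname{Vol}(D_a)\ge cr^\kappa$. Hence $H(L)\ge cL^{-\kappa}$. The bounds on $S_T^{\rm joint}$ follow from (1) and Theorem 4.

**Step 2: A capacity inequality.** We claim that every Lipschitz $f$ vanishing on $D_a$ satisfies
$$\int|\nabla f|^2\ge\Lambda\int f^2,\qquad\Lambda=c\operatorname{cap}(r).\tag{8}$$

On one of the $\kappa$-tori just found, test $f$ against a smooth bump of integral one supported in the ball. The bump's Fourier coefficients are $O((1+r|j|)^{-\kappa})$. Parseval and Cauchy–Schwarz, on that torus, give
$$|\hat f(0)|^2\le C\sum_{j\in\mathbb Z^\kappa\setminus\{0\}}\frac{(1+r|j|)^{-2\kappa}}{|j|^2}\int|\nabla f|^2\le\frac C{\operatorname{cap}(r)}\int|\nabla f|^2.$$

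Let $f_I(y)$ be the mean of $f$ on the torus through $y$ with coordinate set $I$, and let $\bar f$ be its global mean. Jensen and Poincaré give
$$\|f_I-\bar f\|_2\le\|f-\bar f\|_2\le\|\nabla f\|_2.$$
For each $y\in Y$, use $\bar f^2\le2f_I(y)^2+2(f_I(y)-\bar f)^2$ with the torus found above. Bound the first term by the Fourier estimate, sum the resulting bounds over all $I$, and integrate over $Y$. This gives $\bar f^2\le C\|\nabla f\|_2^2/\operatorname{cap}(r)$. Poincaré's inequality now yields (8).

**Step 3: Upper bound on success.** Fix the latent of a per-action smooth head, and let $A$ be its success set, assumed nonempty. Put $\alpha=\sqrt{T\Lambda}/2$ and
$$g(\mathbf x)=\big(e^{-\alpha\operatorname{dist}(\mathbf x,A)}-e^{-\alpha r}\big)_+.$$

Where $g>0$, every $(x_t,\pi_t(\mathbf x))$ has distance less than $\rho/2$ from $E$. So (8) applies to $g$ on every slice. Summing over $t$,
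$$2\alpha\|g\|_2\le\|\nabla g\|_2\le\alpha(\|g\|_2+e^{-\alpha r}).$$
It follows that $(1-e^{-\alpha r})\sqrt{\operatorname{Vol}(A)}\le\|g\|_2\le e^{-\alpha r}$. Hence $\operatorname{Vol}(A)\le4e^{-2\alpha r}$, the case $e^{-\alpha r}>1/2$ being trivial. Finally, $\alpha r\asymp\sqrt{T/T_*}$.

**Step 4: Weights for the construction.** Set $\epsilon=C_0/L$. For $\kappa=1$, $\kappa=2$ and $\kappa\ge3$, respectively, let $\chi(s)$ be
$$(s-\epsilon)_+,\qquad\frac{\log_+(s/\epsilon)}{\log(1/\epsilon)},\qquad\min\{1,(s/\epsilon-1)_+\}.$$
Put $f(x)=\chi(\operatorname{dist}(x,\Sigma))$, and let $b(x)$ be the right derivative of $\chi$ at $\max\{\epsilon,\operatorname{dist}(x,\Sigma)\}$. For large $L$, the volume bound in (b) gives
$$\int b^2\le C\operatorname{cap}(\epsilon),\qquad\int_{Y'}f(x-y)^2\,dy\ge c\quad\text{for all }x.$$
The second bound holds because half of $Y'$ lies at least a fixed distance from $x-\Sigma$.

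By concavity of $\chi$ on $[\epsilon,\infty)$ and Cauchy–Schwarz, every $\beta>0$ satisfies
$$f(x+h)^2\le(f(x)+b(x)|h|)^2\le(f(x)^2+b(x)^2/\beta)\,e^{\beta|h|^2}.$$

Let $D\ge1$ bound the diameter of the set of all safe actions, and now take $r=D/L$. For $\mathbf y\in(Y')^T$, define
$$F_{\mathbf y}(\mathbf x)=\prod_tf(x_t-y_t)^2,\qquad\bar F_{\mathbf y}(\mathbf x)=e^{\beta r^2}\prod_t(f^2+b^2/\beta)(x_t-y_t).$$
Then $\bar F_{\mathbf y}(\mathbf x)\ge F_{\mathbf y}(\mathbf x')$ whenever $|\mathbf x-\mathbf x'|\le r$. Optimizing $\beta$ gives, for every $\mathbf x$,
$$\frac{\int\bar F_{\mathbf y}(\mathbf x)\,d\mathbf y}{\int F_{\mathbf y}(\mathbf x)\,d\mathbf y}\le\exp\big(\beta r^2+CT\operatorname{cap}(\epsilon)/\beta\big)\le e^{C'\sqrt{T/T_*}}.\tag{9}$$

**Step 5: A race between plans.** Draw a unit-intensity Poisson process $\{(\mathbf y^j,\tau_j)\}$ on $(Y')^T\times(0,\infty)$. Let
$$A_j=\{\mathbf x:F_{\mathbf y^j}(\mathbf x)/\tau_j>\bar F_{\mathbf y^l}(\mathbf x)/\tau_l\text{ for all }l\ne j\}.$$
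If $\mathbf x\in A_j$ and $\mathbf x'\in A_l$, $l\ne j$, were within distance $r$, each of $F_{\mathbf y^j}(\mathbf x)/\tau_j$ and $F_{\mathbf y^l}(\mathbf x')/\tau_l$ would exceed the other. Distinct sets $A_j$ are therefore at least $r$ apart.

On $A_j$, set $\pi_t(\mathbf x)=a^{y_t^j}(x_t)$. These actions are safe because $F_{\mathbf y^j}>0$ there. Each $\pi_t$ is $L$-Lipschitz within each set, and also between sets because $D=Lr$. Extend it by (F1).

By the Mecke formula for Poisson processes, any fixed $\mathbf x$ lies in $\bigcup_jA_j$ with probability
$$\int_{F_{\mathbf y}(\mathbf x)>0}\int_0^\infty\exp\Big(-\tau\,\frac{\int\bar F_{\mathbf y'}(\mathbf x)\,d\mathbf y'}{F_{\mathbf y}(\mathbf x)}\Big)d\tau\,d\mathbf y=\frac{\int F_{\mathbf y}(\mathbf x)\,d\mathbf y}{\int\bar F_{\mathbf y}(\mathbf x)\,d\mathbf y}.$$
By (9) and Fubini, some realization succeeds on a set of volume at least $e^{-C'\sqrt{T/T_*}}$. ∎

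## C Exact Rate: Proof of Theorem 9

Write $\epsilon=W/L$.

### C.1 Upper Bound on Success

Consider deterministic heads with success probabilities $e^{-k}$, where $k=k(T)$. To bound $\liminf k/\sqrt T$ from below, we may pass to a subsequence on which this ratio has a finite limit.

**Step 1: Bounded overlap.** For $\omega\in\{1,\dots,M\}^T$, let $A_\omega$ be the set where the head succeeds using the modes $\omega$. Distinct sets are at least $2\epsilon$ apart.

Fix $0<r<\sqrt2\,\epsilon$. Suppose $K$ of these sets come within distance $r$ of one context. Choose such a point $p_i$ in each, and lift the points to a Euclidean ball of radius $r$. Then
$$4\epsilon^2K(K-1)\le\sum_{i,j}|p_i-p_j|^2\le2K^2r^2.$$
Thus $K\le K_{\max}:=(1-r^2/(2\epsilon^2))^{-1}$, independently of $T$.

**Step 2: Smooth the success sets.** Set $\alpha=(k/2+\log T)/r$ and
$$g_\omega=\big(e^{-\alpha\operatorname{dist}(\cdot,A_\omega)}-e^{-\alpha r}\big)_+.$$
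Write $\|g\|^2=\sum_\omega\int g_\omega^2$. Then $\|g\|^2\ge e^{-k}(1-1/T)^2$, and Step 1 gives
$$\|\nabla g\|\le\alpha\big(\|g\|+\sqrt{K_{\max}}\,e^{-\alpha r}\big)=(1+o(1))\,\alpha\|g\|.$$

Sample $(\mathbf x,\omega)$ with density $g_\omega(\mathbf x)^2/\|g\|^2$, and choose $t$ uniformly. Let $f_i(x)^2$ be the density of $(x_t,\omega_t)$ at $(x,i)$. Differentiating this marginal and applying Cauchy–Schwarz yields
$$4\sum_i\int|\nabla f_i|^2\le\frac{4\|\nabla g\|^2}{T\|g\|^2}\le(1+o(1))\frac{(k+2\log T)^2}{r^2T}.\tag{10}$$

**Step 3: Pass to a safe gate.** The sampled $\mathbf x$ is within $r$ of $A_\omega$, so
$$\sum_i\int f_i(x)^2\operatorname{dist}(x,\Omega_i)^2\,dx\le r^2/T.$$
Its density is at most $K_{\max}/\|g\|^2$, so its entropy relative to the uniform law is at most $k+O(1)$. By superadditivity and convexity, the density $\sum_if_i^2$ has relative entropy at most $(k+O(1))/T\to0$. It therefore tends to $1$ in $L^1$.

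By (10) and Rellich's theorem, a subsequence of $f$ converges weakly in $H^1$ and strongly in $L^2$. The limit is a safe gate. Lower semicontinuity gives $\lim k/\sqrt T\ge r\sqrt J$. Let $r\uparrow\sqrt2\,\epsilon$.

### C.2 Lower Bound on Success

Fix $\eta>0$.

**Step 1: Regularize a gate.** We claim there are smooth $q_i$ supported in $\Omega_i$, with no common zero, such that the probabilities $q_i^4/\sum_jq_j^4$ have Fisher information at most $J+\eta$.

Since the domains are Lipschitz, a safe gate $f$ is an $H^1$ limit of nonnegative smooth vectors $f^{(l)}$ whose components are supported inside the respective domains. Fix a smooth safe gate $f^0$, which exists because the interiors cover the torus. Fix also a smooth $\theta\ge0$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$.

The vectors $f^{(l)}+\theta(|f^{(l)}|^2)f^0$ have norm at least $1/2$. Their normalizations are smooth safe gates converging to $f$ in $H^1$. For a smooth gate $f$, take $q_i=\sqrt{f_i+s^2}-s$. Then $q_i^2\to f_i$ uniformly and in $H^1$ as $s\downarrow0$, which proves the claim.

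Now put
$$\delta=T^{-2/3},\qquad p_i=\frac{q_i^4+\delta}{\sum_j(q_j^4+\delta)},\qquad\ell_i=\log p_i.$$
Differentiation gives $|\nabla\ell_i|=O(T^{1/6})$ and $\|\nabla^2\ell_i\|=O(T^{1/3})$. The functions $I_T=\sum_ip_i|\nabla\ell_i|^2$ are uniformly bounded, and dominated convergence gives $\lim\int I_T\le J+\eta$.

Call $\mathbf x$ *typical* if $\sum_tI_T(x_t)\le(J+2\eta)T$. By Chebyshev's inequality, this has probability $1-o(1)$.

**Step 2: Compare two mode sequences.** Fix a typical $\mathbf x$. Draw $\omega,\omega'$ independently from $P_\omega(\mathbf x)=\prod_tp_{\omega_t}(x_t)$. Put $\Delta_t=\ell_{\omega'_t}-\ell_{\omega_t}$ and
$$m(\omega,\omega')=\max_{|\mathbf h|\le\epsilon}\sum_t[\Delta_t(x_t+h_t)-\Delta_t(x_t)].$$
For any $\beta>0$, Taylor's theorem and Young's inequality give
$$m(\omega,\omega')\le\beta\epsilon^2+\frac1{4\beta}\sum_t|\nabla\Delta_t(x_t)|^2+O(T^{1/3}).$$

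Choose $\beta=\epsilon^{-1}\sqrt{(J+2\eta)T/2}$. The terms $|\nabla\Delta_t(x_t)|^2/(4\beta)$ are independent and uniformly $O(T^{-1/6})$. Also $\mathbb E|\nabla\Delta_t(x_t)|^2=2I_T(x_t)$, because $\sum_ip_i\nabla\ell_i=0$. Hence, uniformly over typical $\mathbf x$,
$$\mathbb E\,e^{m(\omega,\omega')}\le\exp\big((\epsilon\sqrt{2(J+2\eta)}+o(1))\sqrt T\big).\tag{11}$$

**Step 3: Race the sequences.** Give each $\omega$ an independent unit exponential clock $\tau_\omega$. Call $\omega$ safe at $\mathbf x$ if $x_t\in\Omega_{\omega_t}$ for all $t$. Let $A_\omega$ consist of the $\mathbf x$ at which $\omega$ is safe and for which $\omega$ uniquely maximizes $P_\omega(\mathbf x')/\tau_\omega$ at every $\mathbf x'$ with $|\mathbf x'-\mathbf x|\le\epsilon$.

Distinct sets $A_\omega$ are at least $2\epsilon$ apart. Setting $\pi_t=u_{\omega_t}$ on $A_\omega$ and extending by (F1) gives a per-action $L$-smooth head that succeeds on their union.

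If $\omega$ is safe at $\mathbf x$, integrating over the clocks gives
$$\Pr[\mathbf x\in A_\omega]=\frac{P_\omega(\mathbf x)}{\sum_{\omega'}P_{\omega'}(\mathbf x)e^{m(\omega,\omega')}}.$$
The safe sequences have total $P(\mathbf x)$-mass at least $(1-C\delta)^T=e^{-O(T^{1/3})}$. Cauchy–Schwarz and (11) now give, for every typical $\mathbf x$,
$$\Pr\Big[\mathbf x\in\bigcup_\omega A_\omega\Big]\ge\frac{e^{-O(T^{1/3})}}{\mathbb E\,e^{m(\omega,\omega')}}\ge\exp\big(-(\epsilon\sqrt{2(J+2\eta)}+o(1))\sqrt T\big).$$
Average over $\mathbf x$, fix clocks that attain at least the average, and let $\eta\downarrow0$ after $T\to\infty$. ∎

## D Discrete Budget: Proof of Corollary 10

A hybrid succeeds only if one of its heads does. Its success probability is therefore at most $N$ times the optimum for one head. Theorems 4, 7 and 9 give the three lower bounds.

For the upper bounds, use the random constructions of Appendices B.2 and C.2. The first succeeds at each context, and the second at each typical context, with probability at least the bound $s$ obtained there. Draw $N=\lceil1/s\rceil\le2/s$ independent heads, and select a successful one whenever it exists.

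The expected failure volume is at most $(1-s)^N\le1/e$ in the first case, and at most $1/e+o(1)$ in the second. Some realization therefore has success probability at least $1/2$, for all large $T$ in the second case. Letting $\eta\downarrow0$ there gives the stated constant. ∎
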